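# Long Memory of the Gibbs Sampler for Robust Regression with Log-Regularly Varying Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust Bayesian regression model is useful only if its posterior distribution can be simulated reliably. This paper considers the Gibbs sampler proposed by Hamura, Irie and Sugasawa for their extremely heavily-tailed error distribution with shape parameter $\gamma$. We show that the latent scales of observations currently classified as non-outlying, although absent from the likelihood, give the sampler long memory. For every dataset, the total variation distance after $t$ iterations is asymptotic to an explicit multiple of $t^{-\gamma/2}$, and we obtain the corresponding expansions of biases and autocovariances. For almost every dataset, the usual central limit theorem for the regression coefficients holds if and only if $\gamma>2$. At the recommended value $\gamma=1$, the inefficiency factor is infinite, and the error of an average of $T$ draws is of order $T^{-1/3}$ with a stable limit of index $3/2$. If $\gamma$ is estimated, the convergence is logarithmic. Finally, we prove that a small change to the algorithm makes it uniformly ergodic without altering the posterior.

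## 1 Introduction

Error distributions with very heavy tails are now the standard device for protecting a posterior distribution from outliers. Log-regularly varying densities remove the effect of extreme observations on both the regression coefficients and the scale (Desgagné, 2015; Gagnon et al., 2020). Hamura et al. (2022) obtained this property within the scale mixtures of normals. Their extremely heavily-tailed error (EH) distribution mixes a normal component with a log-regularly varying one. A principal argument in its favor is a Gibbs sampler that uses only standard distributions and showed small inefficiency factors in simulation.

The convergence theory for related samplers is reassuring. Data augmentation for regression with scale mixture errors is geometrically ergodic under conditions on the mixing density (Roy and Hobert, 2010; Hobert et al., 2018). With proper priors it is even uniformly ergodic, however heavy the error tails are (Hamura, 2024; de la Cruz and Humeniy, 2026). These results concern algorithms that draw each latent scale from its full conditional distribution. The EH sampler differs in two respects: it updates the scales through two further layers of gamma variables, and it alternates them with binary outlier indicators. To our knowledge its convergence has not been studied.

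We ask what the scale of an observation does while that observation is assigned to the normal component, and whether it matters. Such an *idle* scale does not enter the likelihood. However, its logarithm moves almost as a random walk, and while it is large the observation cannot be reclassified as an outlier. The sampler therefore spends long periods exploring a posterior in which one observation is forced to be non-outlying.

We determine the consequences exactly. We give the leading terms, with constants, of the total variation distance, the bias and the autocovariance, as well as the limit distribution of Monte Carlo averages. No condition on the sample size or the number of outliers is needed. The constants measure how much the posterior would change if a single observation were declared non-outlying.

Several earlier works are related to ours. Papaspiliopoulos and Roberts (2008) showed that heavy tails can make a Gibbs sampler behave like a random walk, and Jarner and Roberts (2007) derived polynomial rates for Metropolis algorithms with heavy-tailed targets. The general theory of Brešar et al. (2026) identifies convergence exponents up to arbitrarily small losses. It also disproves the central limit theorem for functions that stay above their mean in the tails of the state space. It gives neither constants nor limit laws, and that sign condition excludes regression coefficients. Our arguments draw on the Bessel approximation of Lamperti (1962) and on second-order renewal theory (Rogozin, 1973). The conclusions have counterparts for diffusions in logarithmic potentials (Kessler and Barkai, 2010) and for intermittent maps (Sarig, 2002; Gouëzel, 2004).

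Section 2 describes the sampler and states the results on its convergence. Section 3 gives the uniformly ergodic modification, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Materials.

## 2 Convergence of the Gibbs sampler for the EH distribution

### 2.1 Model and algorithm

Let $Y=(y_1,\dots,y_n)^\top$ be the responses, $X=(x_1,\dots,x_n)^\top$ the $n\times p$ design matrix, and $\mathcal D$ the data. The model is
$$y_i\sim N(x_i^\top\beta,\ \sigma^2u_i^{z_i}),\qquad z_i\sim{\rm Bernoulli}(s),\qquad u_i\sim H(\cdot;\gamma),$$
independently over $i$, where
$$H(u;\gamma)=\frac{\gamma}{(1+u)\{1+\log(1+u)\}^{1+\gamma}},\qquad u>0 .$$
The priors $\beta\sim N(A_\beta,B_\beta)$, $\sigma^{-2}\sim{\rm Ga}(a_\sigma,b_\sigma)$ and $s\sim{\rm Beta}(a_s,b_s)$ are proper and independent, with $B_\beta$ positive definite. Gamma distributions are parametrized by shape and rate. The shape $\gamma>0$ is fixed until Section 2.5.

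Write $N=\sum_iz_i$, $e_i=(y_i-x_i^\top\beta)/\sigma$, $\Omega={\rm diag}(u_i^{-z_i})$ and
$$L_i=1+\log(1+u_i).$$
Under $H$ we have $\Pr[L_i>x]=x^{-\gamma}$ for $x\ge1$. We study the algorithm listed in Section 3.1 of the arXiv version of Hamura et al. (2022).

**One iteration of the sampler**

1. Draw $s\sim{\rm Beta}(a_s+N,\ b_s+n-N)$.
2. Draw $\beta$ from the normal distribution with covariance $\tilde B=(B_\beta^{-1}+\sigma^{-2}X^\top\Omega X)^{-1}$ and mean $\tilde B(B_\beta^{-1}A_\beta+\sigma^{-2}X^\top\Omega Y)$.
3. Draw $\sigma^{-2}\sim{\rm Ga}\big(a_\sigma+n/2,\ b_\sigma+(Y-X\beta)^\top\Omega(Y-X\beta)/2\big)$.
4. Draw the $z_i$ independently, with odds $s(1-s)^{-1}u_i^{-1/2}\exp\{e_i^2(1-1/u_i)/2\}$ in favor of $z_i=1$.
5. For each $i$, draw $w_i\sim{\rm Ga}(1+\gamma,L_i)$ and $v_i\sim{\rm Ga}(1+w_i,1+u_i)$. If $z_i=0$, draw $u_i\sim{\rm Ga}(1,v_i)$. If $z_i=1$, draw $u_i$ from the generalized inverse Gaussian density proportional to $u^{-1/2}\exp\{-v_iu-e_i^2/(2u)\}$.

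The original list draws $s$ immediately after $z$. That draw is not used until the next iteration, so placing it first only changes its time index.

We denote the state by $\theta=(s,\beta,\sigma,z,u)$, the chain by $(\theta_t)$, and the posterior by $\Pi$. A subscript on $P$ or $E$ gives the initial state or distribution. Let $\mathcal G$ be the class of measurable functions $g(s,\beta,\sigma,z)$ bounded in absolute value by a polynomial in $|\beta|$ and $1/\sigma$. It contains the coefficients, their products, and the indicator of any event concerning $(s,\beta,\sigma,z)$. We write $g_t=g(\theta_t)$.

### 2.2 Idle scales

Consider Step 5 for one observation with $z_i$ held at $0$. We call the resulting Markov chain for $L=L_i$ the *idle chain*. For large $L$, its increments have mean close to $-(\pi^2/6)(1+\gamma)/L$ and variance close to $\pi^2/3$. The restoring force thus vanishes at high levels, and descents are slow.

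**Proposition 1.** *Start the idle chain at $L=x$, and let $\tau$ be the first time that $L\le\sqrt x$. As $x\to\infty$,*
$$\frac{\tau}{x^2}\ \xrightarrow{d}\ \frac{3}{2\pi^2G},\qquad G\sim{\rm Ga}(1+\gamma/2,\,1).$$

Given $z_i=0$, the posterior of $u_i$ is its prior. Levels of order $\sqrt t$, which take about $t$ iterations to leave, therefore have posterior probability of order $t^{-\gamma/2}$. During the descent, the factor $u_i^{-1/2}$ in Step 4 keeps $z_i$ at $0$.

### 2.3 Exact rate of convergence

For $g\in\mathcal G$, define
$$\kappa_i=\Pr[z_i=0|\mathcal D],\qquad \Delta_i(g)=E[g|z_i=0,\mathcal D]-E[g|\mathcal D],\qquad \Lambda(g)=\sum_{i=1}^n\kappa_i\Delta_i(g)^2,$$
and let
$$c_\gamma=\frac{1}{\Gamma(1+\gamma/2)}\Big(\frac{3}{2\pi^2}\Big)^{\gamma/2}.$$
The total variation distance is the supremum over events of the difference in probabilities.

**Theorem 1.** *For every dataset, $\gamma>0$, initial state $\theta$ and $g\in\mathcal G$, the following limits hold as $t\to\infty$.*

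*(a)* $\ t^{\gamma/2}\,\|P_\theta(\theta_t\in\cdot)-\Pi\|_{\rm TV}\to c_\gamma\,E[n-N|\mathcal D]$.

*(b)* $\ t^{\gamma/2}\,\{E_\theta[g_t]-E[g|\mathcal D]\}\to c_\gamma\,{\rm Cov}(g,N|\mathcal D)$.

*(c)* $\ t^{\gamma/2}\,{\rm Cov}_\Pi(g_0,g_t)\to c_\gamma\,\Lambda(g)$.

The limit in (a) is positive, so the sampler is never geometrically ergodic. At the default $\gamma=1$ we have $c_1=\sqrt6/\pi^{3/2}\approx0.44$. With 270 expected non-outliers, for example, the leading term of the distance reaches $0.1$ only after about 1.4 million iterations.

Part (a) concerns the whole state, including the idle scales. Parts (b) and (c) show that the slow convergence reaches the parameters of interest. The leading bias does not depend on the initial state, and the choice $g=N$ shows that the sampler eventually overcounts outliers on average. The dependence in (c) is present at stationarity, so neither burn-in nor thinning at a fixed interval removes it.

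### 2.4 Distribution of Monte Carlo errors

Let $\bar g_T=T^{-1}\sum_{t<T}g_t$, $\alpha=1+\gamma/2$ and $\iota=\sqrt{-1}$.

**Theorem 2.** *For every dataset, initial state and $g\in\mathcal G$, the following hold as $T\to\infty$.*

*(a) If $\gamma<2$, then*
$$T^{\gamma/(2+\gamma)}\{\bar g_T-E[g|\mathcal D]\}\ \xrightarrow{d}\ \{c_\gamma\Gamma(1-\gamma/2)\}^{1/\alpha}\sum_{i=1}^n\kappa_i^{1/\alpha}\Delta_i(g)\,Z_i,$$
*where the $Z_i$ are independent right-skewed stable variables with $E[e^{\iota\xi Z_i}]=\exp\{(-\iota\xi)^\alpha\}$.*

*(b) If $\gamma=2$, then $(T/\log T)^{1/2}\{\bar g_T-E[g|\mathcal D]\}\xrightarrow{d}N(0,c_2\Lambda(g))$.*

*(c) If $\gamma>2$, then $T^{1/2}\{\bar g_T-E[g|\mathcal D]\}$ has a centered, possibly degenerate, normal limit.*

In (a), each observation contributes its own stable variable, weighted by its influence $\Delta_i(g)$. The next proposition shows that these influences vanish simultaneously only in exceptional cases.

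**Proposition 2.** *(a) For every dataset, $\Lambda(s)>0$ and $\Lambda(z_i)>0$ for all $i$.*

*(b) If $c\in\mathbb R^p$ satisfies $XB_\beta c\ne0$, then $\Lambda(c^\top\beta)>0$ for Lebesgue-almost every $Y$.*

The condition in (b) holds for every $c\neq0$ when $X$ has full column rank. Combining the three results gives the following.

**Corollary 1.** *In the cases covered by Proposition 2, $T^{1/2}\{\bar g_T-E[g|\mathcal D]\}$ converges in distribution if and only if $\gamma>2$. For $\gamma\le2$, the inefficiency factor $1+2\sum_{t\ge1}{\rm Corr}_\Pi(g_0,g_t)$ is infinite.*

For $\gamma=1$, Theorem 1(c) gives ${\rm Var}_\Pi(\bar g_T)\sim(8/3)c_1\Lambda(g)T^{-1/2}$, so the effective sample size grows as $\sqrt T$. Table 1 of Hamura et al. (2022) reports inefficiency factors between 1.01 and 3.34 for this case, estimated from 3000 draws. There is no contradiction, because the divergence comes from many small correlations at long lags, which a short run does not resolve.

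### 2.5 Unknown shape parameter

The adaptive version of the model has the prior $\gamma\sim{\rm Ga}(a_\gamma,b_\gamma)$. Its sampler draws $\gamma\sim{\rm Ga}(a_\gamma+n,\ b_\gamma+\sum_i\log L_i)$ between Steps 4 and 5. Define
$$K=\Pr[N=0|\mathcal D]\ (2b_\gamma)^{a_\gamma}\sum_{j=1}^n(-1)^{j-1}\binom nj j^{-a_\gamma}.$$
The sum equals $\Gamma(a_\gamma)^{-1}\int_0^\infty\{1-(1-e^{-x})^n\}x^{a_\gamma-1}dx$, so $K>0$.

**Theorem 3.** *For the adaptive sampler, every dataset, every initial state $\theta$ and every $g\in\mathcal G$,*
$$(\log t)^{a_\gamma}\,\|P_\theta(\theta_t\in\cdot)-\Pi\|_{\rm TV}\to K,$$
$$(\log t)^{a_\gamma}\,\{E_\theta[g_t]-E[g|\mathcal D]\}\to K\,\{E[g|\mathcal D]-E[g|N=0,\mathcal D]\}.$$

Here the long excursions occur with $\gamma$ near zero and every observation in the normal component. The sampler is then exploring the ordinary Gaussian regression posterior. Under a concentrated prior such as ${\rm Ga}(100,100)$, this regime should set in far beyond feasible run lengths, so the theorem is mainly relevant to diffuse priors.

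## 3 A uniformly ergodic modification

An idle scale needs no augmentation, since its full conditional distribution is $H$, which can be sampled by inversion. Drawing inactive variables directly is the usual practice with pseudo-priors (Carlin and Chib, 1995). Han et al. (2026) use such a draw from $H$ in a sampler for quantile regression. We show that this change alone removes the long memory.

**One iteration of the modified sampler**

- Perform Steps 1–4.
- If $\gamma$ is unknown, draw $\gamma\sim{\rm Ga}(a_\gamma+N,\ b_\gamma+\sum_iz_i\log L_i)$.
- For $z_i=0$, set $L_i=U_i^{-1/\gamma}$ with independent standard uniform $U_i$, and $u_i=e^{L_i-1}-1$.
- For $z_i=1$, perform Step 5.

The second and third steps together draw $\gamma$ and the idle scales from their joint full conditional distribution. Hence $\Pi$ remains invariant.

**Theorem 4.** *For every dataset, with $\gamma$ fixed or unknown, there is $\delta>0$ such that the modified sampler satisfies*
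$$\sup_\theta\|P_\theta(\theta_t\in\cdot)-\Pi\|_{\rm TV}\le(1-\delta)^{\lfloor t/3\rfloor}.$$

It follows that the usual central limit theorem holds for every function with finite posterior variance (Tierney, 1994). The modified sampler also needs fewer random variates per iteration.

## 4 Discussions

The long memory found here belongs to the algorithm, and it does not affect the robustness of the EH posterior. The two properties nevertheless have a common source. Robustness is obtained by giving $\log u_i$ a polynomial tail, while the gamma augmentation explores that tail in steps of constant size. Taking $\gamma>2$ restores the central limit theorem at the price of lighter tails. The modification in Section 3 restores it for every $\gamma$.

Our results are limits in the number of iterations for a fixed dataset, and they assume exact arithmetic. They do not show that the error in a particular published analysis is large, since $\Lambda(g)$ may be small. The constant $\delta$ in Theorem 4 depends on the data. We have also treated only the normal prior for $\beta$; the horseshoe prior would require additional control of its local scales.

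---

# Supplementary Materials

We write $\rho=\gamma/2$ when $\gamma$ is fixed, and set $\zeta=\pi^2/6$, $L_*=\max_iL_i$ and $\Pi_i=\Pi(\cdot|z_i=0)$. Integrals are written as $\Pi(g)$, and $E[f;A]=E[f1_A]$. Primes denote values after one iteration from $\theta$. Constants $C,c>0$ may change from line to line and may depend on the data, but not on $\theta$ or $t$. Letters $x,y$ without subscripts are dummy variables.

## S1 Lemmas

The lemmas of this section cover both fixed and unknown $\gamma$.

**Lemma S1.** *For every $m\ge1$:*

*(a) $E_\theta(|\beta'|+1/\sigma')^m\le C$.*

*(b) $P_\theta(z_i'=1)\le CL_i^{-m}$.*

*(c) $E_\theta\exp\{(L_i'-L_i)/2\}\le C$.*

*(d) $\Pi(z_i=1,\ L_i>x)\le Ce^{-x/2}$.*

*Proof.* (a) The mean in Step 2 is a weighted least squares solution, with positive diagonal weights, of the fixed full-rank system $X\beta=Y$, $B_\beta^{-1/2}\beta=B_\beta^{-1/2}A_\beta$. Any such solution is a convex combination of the solutions of the nonsingular $p\times p$ subsystems (Ben-Tal and Teboulle, 1990). It is therefore bounded. In addition, $\tilde B\le B_\beta$, and $\sigma'^{-2}$ is stochastically smaller than ${\rm Ga}(a_\sigma+n/2,b_\sigma)$.

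(b) By (a), all moments of $e_i'$ are bounded. Also, $1-s'$ is stochastically larger than ${\rm Beta}(b_s,a_s+n)$. Thus, outside an event of probability $O(L_i^{-m})$, we have $e_i'^2\le L_i/2$ and $1-s'\ge e^{-L_i/8}$. For $L_i\ge2$ we have $u_i^{-1/2}\le Ce^{-L_i/2}$, so the odds in Step 4 are then at most $Ce^{-L_i/8}$.

(c) The two distributions for $u_i'$ in Step 5 have means $1/v_i$ and $|e_i'|(2v_i)^{-1/2}+(2v_i)^{-1}$. Both are at most $e_i'^2+1/v_i$. Write $v_i=G/(1+u_i)$, where $G|w_i\sim{\rm Ga}(1+w_i,1)$ is stochastically larger than ${\rm Ga}(1,1)$. Jensen's inequality gives
$$E_\theta\{(1+u_i')/(1+u_i)\}^{1/2}\le E_\theta[1+|e_i'|+G^{-1/2}]\le C.$$

(d) The likelihood is at most $\sigma^{-n}\prod_ju_j^{-z_j/2}$, and
$$\int_0^\infty u^{-1/2}H(u;\gamma)\,du\le\pi\gamma.\tag{S1}$$
For $x\geq2$, use $u_i^{-1/2}\le Ce^{-x/2}$ on the event in question and integrate against the prior. ∎

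By (a) and invariance, every $g\in\mathcal G$ has finite posterior moments of all orders.

Let $\bar\gamma=\gamma$ if $\gamma$ is fixed. Otherwise let $\bar\gamma=E_\theta[\gamma']$, which is bounded in $\theta$.

**Lemma S2.** *Let $D_i=L_i'-L_i$, and let $D_i^\circ$ be the increment that Step 5 would produce with $z_i'=0$. For all $m\geq1$ and $q\ge2$, we have $E_\theta|D_i-D_i^\circ|^m=O(L_i^{-2m})$. Both $D=D_i^\circ$ and $D=D_i$ satisfy*
$$E_\theta D=-\zeta(1+\bar\gamma)/L_i+O(L_i^{-2}),\qquad E_\theta D^2=2\zeta+O(L_i^{-1}),\qquad E_\theta|D|^m\le C,\tag{S2}$$
$$E_\theta(L_i+D)^q-L_i^q=\zeta q(q-2-\bar\gamma)L_i^{q-2}+O(L_i^{q-3}).\tag{S3}$$

*Proof.* First fix $\gamma$. We can write $D_i^\circ=\log(e^{1-L_i}+e^Q)$ with $Q=\log(\mathcal E/G)$, where $G$ is as above and $\mathcal E$ is an independent standard exponential variable. Both $Ee^{Q/2}$ and $Ee^{-Q/2}$ are bounded. Since $\{\log(1+y)\}^m\le C\sqrt y$, it follows that $E|D_i^\circ-Q|^m\le Ce^{-L_i/2}$.

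With $\psi$ the digamma function and $\psi'(1)=\zeta$,
$$E[Q|w_i]=\psi(1)-\psi(1+w_i)=-\zeta w_i+O(w_i^2),$$
$${\rm Var}(Q|w_i)=\psi'(1)+\psi'(1+w_i)=2\zeta+O(w_i).$$
As $Ew_i=(1+\gamma)/L_i$ and $Ew_i^2=(1+\gamma)(2+\gamma)/L_i^2$, we obtain (S2) for $D_i^\circ$. The constants grow at most polynomially in $1+\gamma$. When $\gamma$ is unknown we may therefore average over $\gamma'$, which is stochastically smaller than ${\rm Ga}(a_\gamma+n,b_\gamma)$.

Next, $D_i=D_i^\circ$ unless $z_i'=1$. Lemma S1(c) and $D_i\ge-L_i$ give $E_\theta|D_i|^{2m}\le CL_i^{2m}$. The Cauchy–Schwarz inequality and Lemma S1(b) now give the bound on $D_i-D_i^\circ$, and hence (S2) for $D_i$.

Finally, (S3) follows by Taylor expansion on $\{|D|\le L_i/2\}$. The complement contributes less than any power of $1/L_i$. ∎

We next construct regeneration times. Let $\mathcal C=\{\sigma\in[1,2],\ u\in[1,2]^n\}$, and let $\nu$ be the uniform distribution on the part of $\mathcal C$ where $s\in[1/3,2/3]$, $|\beta|\le1$ and $z=0$. The transition does not depend on the current $(s,\beta)$, and all densities in the algorithm are positive and continuous. By compactness, there is $\delta_0>0$ such that
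$$P_\theta(\theta'\in\cdot)\ge\delta_0\nu(\cdot),\qquad\theta\in\mathcal C.\tag{S4}$$

Following Mykland et al. (1995), declare $t\geq1$ a regeneration time with probability equal to the density of $\delta_01_{\mathcal C}(\theta_{t-1})\nu$ with respect to the transition law from $\theta_{t-1}$, evaluated at $\theta_t$. At such a time the chain restarts from $\nu$, independently of the earlier states. Let $R$ be the first regeneration time. Then $P_\nu(R=1)=\delta_0$. By Lemma S1(a),
$$E_\theta[|g_t|;R>t]\le C\,P_\theta(R>t-1),\qquad g\in\mathcal G,\ t\ge1.\tag{S5}$$

When $\gamma$ is fixed, choose $r$ with $\max(1,\rho)<r<1+\rho$ and put $\ell_t=t^{-\rho}$. When $\gamma$ is unknown, put $r=1/2$ and $\ell_t=(\log t)^{-a_\gamma}$. In both cases $t^{-r}=o(\ell_t)$.

**Lemma S3.** *(a) For every $M$ there is $\delta_M>0$ such that $P_\theta(R\le3)\ge\delta_M$ whenever $L_*\le M$.*

*(b) $P_\theta(R>t)\le C(L_*^2/t)^r$ for all $\theta$ and $t>0$.*

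*Proof.* (a) With probability at least $1/2$, the residuals $e_i'$ lie in a fixed bounded set. Given this and $L_*\le M$, the event that all $w_i$, $v_i$ and $u_i'$ fall in $[1,2]$ has probability bounded below.

From a state with $u\in[1,2]^n$, the next $\beta$ lies in a fixed bounded set with probability at least $1/2$. The rate in Step 3 is then bounded, so the chain enters $\mathcal C$ with probability bounded below. Now apply (S4).

(b) Let $T_M=\inf\{t\geq0:L_*(\theta_t)\le M\}$. We first prove the bound for $T_M$ with $M$ large. In both cases below, $V=\sum_iL_i^q$ for some $q>2$.

*Fixed $\gamma$.* Take $q=2r<2+\gamma$. By (S3) and $\sum_iL_i^{q-2}\ge V^{1-1/r}$, we have $E_\theta V'\le V-cV^{1-1/r}$ for $L_*>M$. Hence $(E_\theta V')^{1/r}\le V^{1/r}-c/r$. By Minkowski's inequality, $\{V(\theta_t)^{1/r}+ct/r\}^r$ is a supermartingale up to $T_M$. Thus $P_\theta(T_M>t)\le CV/t^r$.

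*Unknown $\gamma$.* Take $q=2+1/(2n^3)$ and $W=V^{1/q}$. By (S3),
$$E_\theta[V'-V]\le\zeta q(q-2)nW^{q-2}+C.$$
By Lemma S2, $V'-V$ equals $q\sum_iL_i^{q-1}D_i^\circ$ plus a remainder whose $m$-th moment is $O(W^{m(q-2)})$ for every $m$. Given $\gamma'$, the $D_i^\circ$ are independent, so $E_\theta D_i^\circ D_j^\circ=O(L_i^{-1}L_j^{-1})$ for $i\neq j$. Since $L_*\ge n^{-1/q}W$, we obtain, as $W\to\infty$,
$$E_\theta(V'-V)^2\ge\{2\zeta q^2n^{-2}+o(1)\}W^{2q-2},\qquad E_\theta|V'-V|^3=O(W^{3q-3}).$$
Apply $(1+y)^{1/q}\le1+y/q-(q-1)y^2/(2q^2)+|y|^3$, valid for $y\ge-1$, to $y=(V'-V)/V$. For $L_*>M$ this gives
$$E_\theta W'-W\le\frac{\zeta}{W}\Big\{n(q-2)-\frac{q-1}{n^2}+o(1)\Big\}\le-\frac cW .$$
Let $T^+$ be the first time that $W>\sqrt t$. Optional stopping yields $P_\theta(T^+<T_M)\le W/\sqrt t$ and $E_\theta[T_M\wedge T^+]\le W\sqrt t/c$. Hence $P_\theta(T_M>t)\le CW/\sqrt t$.

*From $T_M$ to $R$.* Divide the time after $T_M$ into trials. Each consists of three iterations followed by the wait until $L_*\le M$. Given the past, a trial contains a regeneration with probability at least $\delta_M$. Its length exceeds $t$ with probability at most $Ct^{-r}$, by (S2) and the bound just proved. Since $\sum_j(4j^2)^{-1}<1/2$,
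$$P_\theta(R>t)\le P_\theta(T_M>t/2)+C\sum_{j\ge1}(1-\delta_M)^{j-1}(4j^2/t)^r .\qquad∎$$

The chain thus regenerates from every state and has the invariant probability $\Pi$. Kac's theorem (Meyn and Tweedie, 2009, Chapter 10) gives $\mu=E_\nu R<\infty$ and $\Pi(f)=\mu^{-1}E_\nu\sum_{k<R}f_k$. By the Markov property, for integrable path functionals $F$,
$$E_\Pi F(\theta_0,\dots,\theta_{R-1})=\mu^{-1}E_\nu\sum_{k<R}F(\theta_k,\dots,\theta_{R-1}).\tag{S6}$$

Call a sequence $(a_k)$ *short* if it is absolutely summable and $O(k^{-r})$. Write $(a*m)_t=\sum_{k=0}^ta_km_{t-k}$.

**Lemma S4.** *If $(a_k)$ is short and $m_t/\ell_t\to m_\infty\in\mathbb R$, then $(a*m)_t/\ell_t\to m_\infty\sum_ka_k$.*

*Proof.* For fixed $\gamma$, dominated convergence applies to the terms with $k\le t/2$. The other terms total
$$O\Big(t^{-r}\sum_{j\le t}(1+j)^{-\rho}\Big)=O\big(t^{\max(1,\rho)-r-\rho}\log t\big)=o(\ell_t).$$
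For unknown $\gamma$, dominated convergence applies to $k\le t-t^{1/4}$, where $\ell_{t-k}\le C\ell_t$. The other terms total $O(t^{-1/4})$. ∎

## S2 Proof of Proposition 1

Fix $\lambda>0$, and let $F(y)=E\exp\{-\lambda y^2/(4\zeta G)\}$ with $G\sim{\rm Ga}(\alpha,1)$. This function decreases from $F(0)=1$. It is a multiple of $y^\alpha K_\alpha(y\sqrt{\lambda/\zeta})$, where $K_\alpha$ is the modified Bessel function. Hence its derivatives are bounded away from the origin, and
$$\zeta\{F''(y)-(1+\gamma)F'(y)/y\}=\lambda F(y).$$

Fix $\varepsilon\in(0,1)$, and let $\tau_\varepsilon$ be the first time that $L\le\varepsilon x$. By (S2) and Taylor expansion, uniformly in $L>\varepsilon x$,
$$EF\{(L+D^\circ)/x\}=(1+\lambda x^{-2})F(L/x)+O(x^{-3}).$$
Put $\omega=(1+\lambda x^{-2})^{-1}$. Since $\sum_t\omega^t=O(x^2)$, optional stopping gives
$$E[\omega^{\tau_\varepsilon}F(L_{\tau_\varepsilon}/x)]=F(1)+O(1/x).$$
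As $F(\varepsilon)\le F(L_{\tau_\varepsilon}/x)\le1$, all limit points of $E\omega^{\tau_\varepsilon}$ lie between $F(1)$ and $F(1)/F(\varepsilon)$.

For large $x$, (S3) with $q=2$ shows that $L^2$ has drift at most $-\gamma\zeta$ while $L>\sqrt x$. Thus $E[\tau-\tau_\varepsilon]\le\varepsilon^2x^2/(\gamma\zeta)$, and
$$0\le E[\omega^{\tau_\varepsilon}-\omega^\tau]\le\lambda\varepsilon^2/(\gamma\zeta).$$
Letting $x\to\infty$ and then $\varepsilon\to0$ gives $E\omega^\tau\to F(1)$. Since $-x^2\log\omega\to\lambda$, the Laplace transform of $\tau/x^2$ converges to that of $1/(4\zeta G)$. ∎

## S3 Long periods without regeneration

**Lemma S5.** *Let $\gamma$ be fixed, $f,g,h\in\mathcal G$, and $S_t=\sum_{k<t}h_k$.*

*(a) $E_\Pi[|f_0g_t|;R>t]\le C(1+t)^{-\rho}$ for $t\ge0$.*

*(b) If $t\xi_t\to\eta\in\mathbb R$, then*
$$t^\rho E_\Pi[f_0\,g_t\,e^{\iota\xi_tS_t};R>t]\to c_\gamma\sum_{i=1}^n\kappa_i\,\Pi_i(f)\,\Pi_i(g)\,e^{\iota\eta\Pi_i(h)}.$$

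*Proof.* We use throughout that, under $\Pi_i$, the level $L_i$ is independent of the other coordinates and has density $\gamma x^{-1-\gamma}$ on $(1,\infty)$.

*Step 1: reduction to one large idle scale.* By (S5) and Lemma S3, for $t\ge1$,
$$E_\theta[|g_t|;R>t]\le C\sum_i\min\{1,(L_i^2/t)^r\}.$$
Let $A_i=\{z_i=0,\ L_i>\varepsilon\sqrt t\}$, an event concerning $\theta_0$. Integrating $|f|\min\{1,(L_i^2/t)^r\}$ against $\Pi$ gives:

- $O(t^{-r})$ on $\{z_i=1\}$, by Lemma S1(d);
- at most $C\varepsilon^{2r-\gamma}t^{-\rho}$ on $\{z_i=0,\ L_i\le\varepsilon\sqrt t\}$;
- at most $C\varepsilon^{-\gamma}t^{-\rho}$ on $A_i$.

The choice $\varepsilon=1$ proves (a). For fixed $\varepsilon$, each intersection $A_i\cap A_j$ with $i\ne j$ contributes $O(t^{-2\rho})$. Up to an error of at most $C\varepsilon^{2r-\gamma}+o(1)$, the left side of (b) therefore equals
$$\sum_i\kappa_i\int_\varepsilon^\infty I_{i,t}(y)\,\gamma y^{-1-\gamma}\,dy.\tag{S7}$$
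Here $I_{i,t}(y)=E[f_0g_te^{\iota\xi_tS_t};R>t]$ for the chain started with $z_i=0$, $L_i=x:=y\sqrt t$, and the other coordinates drawn from $\Pi_i$. These quantities are uniformly bounded.

*Step 2: coupling.* Define a *frozen* chain that uses the same random numbers but always sets $z_i=0$. It has two independent parts. One is the idle chain for $L_i$, with the hitting time $\tau$ of Proposition 1.

The other part consists of the remaining coordinates and is a stationary Gibbs sampler for $\Pi_i$. Its transition density is everywhere positive, so it converges in total variation from almost every state (Tierney, 1994), and is mixing. For the frozen chain, therefore, $S_t/t\to\Pi_i(h)$ almost surely and $E[f_0g_t]\to\Pi_i(f)\Pi_i(g)$.

By Lemma S1(b), the two chains agree up to time $\tau\wedge t$ except with probability at most $Ctx^{-m/2}$, which tends to zero for large $m$. Consider the event on which they agree.

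If $\tau>t$, the chain has not visited $\mathcal C$, so $R>t$. Suppose instead that $\tau\le(1-\delta)t$ for a fixed $\delta>0$. At time $\tau$ the remaining coordinates of the frozen chain have their stationary law, by independence. Hence $L_*\le\sqrt x$ at that time, except with probability tending to zero. By the strong Markov property and Lemma S3, the conditional probability that $R>t$ is then at most $C\{x/(\delta t)\}^r\to0$.

The limit law in Proposition 1 is continuous, so we may let $\delta\to0$. It follows that $\{R>t\}$ and $\{\tau>t\}$ differ by an event of vanishing probability.

*Step 3: the limit.* For both chains, $f_0g_t$ has bounded second moment. The independence of the two parts of the frozen chain gives
$$I_{i,t}(y)\to\Pi_i(f)\,\Pi_i(g)\,e^{\iota\eta\Pi_i(h)}\,\Pr[4\zeta G<y^2],\qquad G\sim{\rm Ga}(\alpha,1).$$
Apply dominated convergence in (S7), and then let $\varepsilon\to0$. The result follows from
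$$\int_0^\infty\Pr[4\zeta G<y^2]\,\gamma y^{-1-\gamma}dy=E(4\zeta G)^{-\rho}=\frac{(4\zeta)^{-\rho}}{\Gamma(1+\rho)}=c_\gamma.\qquad∎$$

**Lemma S6.** *Let $\gamma$ be unknown. For $g\in\mathcal G$, we have $E_\Pi[g_t;R>t]/\ell_t\to K\,\Pi(g|N=0)$.*

*Proof.* Given $N=0$, the pair $(\gamma,u)$ has its prior law and is independent of $(s,\beta,\sigma)$. Integrating $1-(1-x^{-\gamma})^n$ against the prior of $\gamma$ gives
$$\Pi(L_*>x|N=0)=\sum_{j=1}^n(-1)^{j-1}\binom nj\Big(1+\frac{j\log x}{b_\gamma}\Big)^{-a_\gamma}.$$

On $\{N>0\}$, the events $\{z_i=1,L_i>x\}$ are negligible by Lemma S1(d). By (S1), the integral of $|g|$ over $\{z_i=0,\ z_j=1,\ L_i>x\}$ is at most
$$C\int_0^\infty\gamma(1+\gamma)^nx^{-\gamma}\,\gamma^{a_\gamma-1}e^{-b_\gamma\gamma}\,d\gamma=O\{(\log x)^{-a_\gamma-1}\}.$$
Consequently,
$$\Pi(g1_{\{L_*>x\}})=\{K\,\Pi(g|N=0)+o(1)\}(2\log x)^{-a_\gamma}.\tag{S8}$$

Let $B_t=\{L_*(\theta_t)>\sqrt t\}$ and $\varepsilon\in(0,1/2)$. Lemma S3 gives
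$$P_\Pi(R>t)\le\Pi(L_*>t^{1/2-\varepsilon})+Ct^{-\varepsilon}.$$
By (S3) with $q=2$, we have $E_\nu L_*(\theta_k)^2\le C(1+k)$, and hence
$$P_\Pi\{R\le t,\ L_*(\theta_t)>t^{1/2+\varepsilon}\}\le Ct^{-2\varepsilon}.$$
Using (S8) and letting $\varepsilon\to0$, we obtain $P_\Pi(R>t)\le P_\Pi(B_t)+o(\ell_t)$ and $P_\Pi(B_t,R\le t)=o(\ell_t)$. Thus $B_t$ and $\{R>t\}$ differ by an event of probability $o(\ell_t)$.

The integral of $g_t^2$ over either event is $O(\ell_t)$, by (S5) and (S8). The Cauchy–Schwarz inequality gives $E_\Pi[g_t;R>t]=E_\Pi[g_t;B_t]+o(\ell_t)$, and (S8) completes the proof. ∎

## S4 Proofs of Theorems 1 and 3

Put $J(g)=c_\gamma\sum_i\kappa_i\Pi_i(g)$ for fixed $\gamma$, and $J(g)=K\,\Pi(g|N=0)$ for unknown $\gamma$. Let $b_k(g)=\mu^{-1}E_\nu[g_k;R>k]$ and $b_k=b_k(1)$. By (S6) and Lemmas S5 and S6,
$$\sum_{k\ge0}b_k(g)=\Pi(g),\qquad\sum_{k\ge t}b_k(g)=E_\Pi[g_t;R>t]=\{J(g)+o(1)\}\ell_t.\tag{S9}$$
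Since $b_k$ is nonincreasing, $b_k=O(\ell_k/k)$. By (S5), the sequence $b_k(g)$ is short for every $g\in\mathcal G$. The same is clear for bounded $g$.

*Renewal sequence.* Let $U_t$ be the $P_\nu$-probability that $t$ is a regeneration time, with $U_0=1$, and put $d_t=\mu U_t-1$. Decomposing at the last regeneration gives
$$E_\nu g_t-\Pi(g)=(b(g)*d)_t-\sum_{k>t}b_k(g).\tag{S10}$$
For $g=1$ this reads $(b*d)_t=\sum_{k>t}b_k$.

The generating function $\hat b(x)=\sum_kb_kx^k$ equals $(1-E_\nu x^R)/\{\mu(1-x)\}$ for $x\neq1$, and $\hat b(1)=1$. It has no zero in the closed unit disc, because $P_\nu(R=1)>0$. Let $\lambda_k$ be the coefficients of $1/\hat b$.

We use the weighted form of Wiener's lemma (Gelfand et al., 1964): for such a function and $\eta\ge0$, if $\sum_k(1+k)^\eta b_k<\infty$, then $\sum_k(1+k)^\eta|\lambda_k|<\infty$. Take $\eta=r-1<\rho$ for fixed $\gamma$, and $\eta=0$ otherwise. The identity $(1/\hat b)'=-\hat b'/\hat b^2$ shows that $(k\lambda_k)$ is the convolution of $-\lambda*\lambda$ with $(kb_k)$. Since $kb_k=O(k^{-\eta})$, we obtain $\lambda_k=O(k^{-1-\eta})$.

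Thus $(\lambda_k)$ is short, and its sum is $1$. Convolving the equation for $b*d$ with $\lambda$ and applying Lemma S4 gives
$$d_t/\ell_t\to J(1)>0.$$

*Bias.* Let $h=g-\Pi(g)$. By (S9), (S10) and Lemma S4, $E_\nu h_t/\ell_t\to J(1)\Pi(g)-J(g)$. For a general initial state,
$$E_\theta h_t=E_\theta[h_t;R>t]+\sum_{k\le t}P_\theta(R=k)\,E_\nu h_{t-k}.\tag{S11}$$
By (S5) and Lemma S3, the first term is $O(t^{-r})$, and the sequence $P_\theta(R=k)$ is short. Therefore
$$\{E_\theta g_t-\Pi(g)\}/\ell_t\to J(1)\Pi(g)-J(g).\tag{S12}$$
This is the second claim of Theorem 3. It also gives Theorem 1(b), since $-\kappa_i\Delta_i(g)={\rm Cov}(g,z_i|\mathcal D)$.

*Total variation.* Let $d_t^-=\max(-d_t,0)$, which vanishes for large $t$. For any set $A$ of states, (S10) gives
$$\Pi(A)-P_\nu(\theta_t\in A)\le\sum_{k>t}b_k+(b*d^-)_t=\{J(1)+o(1)\}\ell_t,$$
uniformly in $A$. By (S11) and Lemma S4, the same upper bound holds from $\theta$.

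For the lower bound, let $g$ be the indicator of $\{L_*\le M\}$. Lemma S3(a) gives
$$E_\Pi[g_t;R>t]\le\delta_M^{-1}P_\Pi(t<R\le t+3)=o(\ell_t).$$
The derivation of (S12) thus applies to this $g$ with $J(g)=0$. The total variation distance is consequently at least $\{J(1)\Pi(L_*\le M)+o(1)\}\ell_t$. Letting $M\to\infty$ proves Theorem 1(a) and the first claim of Theorem 3.

*Autocovariance.* Let $\gamma$ be fixed, $g\in\mathcal G$ and $h=g-\Pi(g)$. Then
$$E_\Pi[h_0h_t]=E_\Pi[h_0h_t;R>t]+\sum_{k\le t}E_\Pi[h_0;R=k]\,E_\nu h_{t-k}.$$
The first term is $\{c_\gamma\Lambda(g)+o(1)\}t^{-\rho}$ by Lemma S5. We have $P_\Pi(R=k)=b_{k-1}=O(k^{-1-\rho})$, and $h_0$ has all moments. Since $r<1+\rho$, Hölder's inequality shows that the sequence $E_\Pi[h_0;R=k]$ is short. Its sum is $\Pi(h)=0$, so the second term is $o(t^{-\rho})$ by Lemma S4. This proves Theorem 1(c). ∎

## S5 Proof of Theorem 2

Let $h=g-\Pi(g)$, $S_t=\sum_{k<t}h_k$ and $\Delta_i=\Delta_i(g)=\Pi_i(h)$.

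*Reduction to independent sums.* The sums of $h$ between consecutive regenerations are independent copies of $S_R$ under $P_\nu$. They have mean zero by (S6), and the number completed by time $T$ is $T/\mu+o(T)$ almost surely.

The sum of $|h|$ before the first regeneration is almost surely finite. The probability that time $T$ lies in a later cycle whose sum of $|h|$ exceeds $y$ is at most $E_\nu[R;\sum_{k<R}|h_k|>y]$, which tends to zero as $y\to\infty$. The incomplete cycles therefore contribute $O_p(1)$.

For sums of independent and identically distributed variables, convergence in distribution implies functional convergence to a Lévy process (Skorokhod, 1957). Such a process is almost surely continuous at a given time, so the random number of cycles may be replaced by $\lfloor T/\mu\rfloor$.

*Case $\gamma>2$.* By (S6) and Lemma S5(a),
$$E_\nu S_R^2\le2\mu\sum_{k\ge0}E_\Pi[|h_0h_k|;R>k]<\infty.$$
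Part (c) follows from the classical central limit theorem.

*An expansion for $\gamma\le2$.* Define $\chi(\xi)=\mu^{-1}(E_\nu e^{\iota\xi S_R}-1)$. For a normalizing sequence $B_T\to\infty$, the limiting characteristic function of $S_T/B_T$ is $\exp\{\lim_TT\chi(\xi/B_T)\}$. By conjugation it suffices to study $\xi\downarrow0$.

Apply (S6) to $F=e^{\iota\xi S_R}(1-e^{-\iota\xi h_0})$. The sum on its right side telescopes to $e^{\iota\xi S_R}-1$. Since $\Pi(h)=0$,
$$\chi(\xi)=E_\Pi F=\iota\xi\,E_\Pi[h_0(e^{\iota\xi S_R}-1)]+O(\xi^2).$$
By Lemma S5(a), replacing $R$ by $R\wedge m$ changes the last expectation by $O(m^{-\rho})$. Moreover,
$$e^{\iota\xi S_{R\wedge m}}-1=\sum_{k<m}1_{\{R>k\}}e^{\iota\xi S_k}(e^{\iota\xi h_k}-1).$$
Expanding the last factor and using Lemma S5(a) again, we obtain, uniformly in $m\geq1$,
$$\chi(\xi)=-\xi^2\sum_{k<m}E_\Pi[h_0h_ke^{\iota\xi S_k};R>k]+O\Big(\xi^2+\xi m^{-\rho}+\xi^3\sum_{k<m}(1+k)^{-\rho}\Big).\tag{S13}$$

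*Case $\gamma<2$.* Take $m=\lceil A/\xi\rceil$ with $A>0$ fixed. Lemma S5 and dominated convergence give
$$\xi^{-\alpha}\chi(\xi)=-c_\gamma\sum_i\kappa_i\Delta_i^2\int_0^Ay^{-\rho}e^{\iota\Delta_iy}\,dy+O(A^{-\rho})+o(1).$$
For $\Delta_i\ne0$, the integral tends to $\Gamma(1-\rho)(-\iota\Delta_i)^{\rho-1}$ as $A\to\infty$. Hence
$$\xi^{-\alpha}\chi(\xi)\to c_\gamma\Gamma(1-\rho)\sum_i\kappa_i(-\iota\Delta_i)^\alpha.$$
The choice $B_T=T^{1/\alpha}$ proves (a).

*Case $\gamma=2$.* Take $m=\lceil\xi^{-1}\{\log(1/\xi)\}^{-1/2}\rceil$, so that $m\xi\to0$. By Lemma S5(b), the $k$-th expectation in (S13) is $\{c_2\Lambda(g)+o(1)\}/k$ as $k\to\infty$ with $k<m$. The remainder is $O(\xi^2\sqrt{\log(1/\xi)})$. Hence
$$\chi(\xi)=-\{c_2\Lambda(g)+o(1)\}\,\xi^2\log(1/\xi).$$
With $B_T=(T\log T)^{1/2}$, we obtain $T\chi(\xi/B_T)\to-c_2\Lambda(g)\xi^2/2$. This proves (b). ∎

## S6 Proof of Proposition 2

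(a) Every configuration of $z$ has positive posterior probability. Thus $\Delta_i(z_i)=\kappa_i-1\ne0$, and
$$\sum_i\kappa_i\Delta_i(s)=-{\rm Cov}(s,N|\mathcal D)=-\frac{{\rm Var}(N|\mathcal D)}{a_s+b_s+n}<0.$$

(b) Let $d=XB_\beta c$, and choose $i$ with $d_i\ne0$. Fix $Y$, and let $\kappa(\lambda)$ be the value of $\kappa_i$ for the responses $Y+\lambda d$. The substitution $\beta\mapsto\beta+\lambda B_\beta c$ gives
$$\kappa(\lambda)=\frac{E[(1-z_i)e^{-\lambda c^\top\beta}|Y]}{E[e^{-\lambda c^\top\beta}|Y]}.$$
This function is positive. It is real analytic, because the posterior density of $\beta$ is bounded by a multiple of its normal prior. Its derivative is $-\kappa_i\Delta_i(c^\top\beta)$, evaluated at $Y+\lambda d$.

We show that $\kappa(\lambda)\to0$ as $\lambda\to\infty$. Let $k$ be the number of nonzero entries of $d$. The EH density is of exact order $|x|^{-1}(\log|x|)^{-1-\gamma}$ at infinity (Hamura et al., 2022, Proposition 1). Restricting $(s,\beta,\sigma)$ to a compact set therefore bounds the marginal density of $Y+\lambda d$ below by a positive multiple of $\lambda^{-k}(\log\lambda)^{-k(1+\gamma)}$.

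Now consider the part of this marginal density with $z_i=0$. The EH density is at most $C\min(1,1/|x|)$, and the standard normal density is at most $C|x|^{-1-a_\sigma}$. For small $\varepsilon$ and $|\beta|\le\varepsilon\lambda$, the $k$ raw residuals with $d_j\ne0$ are of order $\lambda$. This region contributes at most
$$C\lambda^{-k-a_\sigma}E[\sigma^{a_\sigma-(n-k)}],$$
and this prior expectation is finite. The region $|\beta|>\varepsilon\lambda$ contributes an exponentially small amount. Hence $\kappa(\lambda)\to0$.

It follows that $\kappa$ is not constant, so its derivative has at most countably many zeros. This holds on every line parallel to $d$. By Fubini's theorem, $\Delta_i(c^\top\beta)\ne0$ for almost every $Y$. ∎

## S7 Proof of Theorem 4

Parts (a) and (b) of Lemma S1 involve only Steps 1–4, so they hold for the modified sampler. Choose $M$ so large that, from every state, the following event has probability at least $1/2$: all $|e_i'|$ are at most $M$, and $z_i'=0$ for every $i$ with $L_i>M$.

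If $\gamma$ is unknown, then on this event its conditional distribution has shape in $[a_\gamma,a_\gamma+n]$ and rate in $[b_\gamma,b_\gamma+n\log M]$. It therefore falls in $[1,2]$ with probability bounded below.

Each scale with $z_i'=1$ has $L_i\le M$, and so moves into $[1,2]$ with probability bounded below. Each idle scale does the same, whatever its previous value. Hence
$$\inf_\theta P_\theta(u'\in[1,2]^n)>0.$$

As in the proof of Lemma S3(a), the next iteration enters $\mathcal C$ with probability bounded below. The compactness argument for (S4) also applies to the modified sampler. Thus there is $\delta>0$ such that $P_\theta(\theta_3\in\cdot)\ge\delta\nu(\cdot)$ for all $\theta$, and Doeblin's theorem gives the stated bound. ∎
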